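\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ii}{\mathrm{i}}
\numberwithin{equation}{section}

\begin{document}
\title{An elementary proof of asymptotic normality in varying-coefficient models with mixed synchronous and asynchronous covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the one-step local linear estimator of Liu, Sun and Cao (2023) for longitudinal data in which only some covariates are measured together with the response. We give a short proof of their central limit theorem, covering every kernel and bandwidth sequence that they allow. The slopes are removed from the normal equations, one truncation inequality controls the remainders, and the normal limit is read from a characteristic function. Empirical processes, a preliminary consistency argument and Lyapunov's condition are not needed. The original proof draws on regularity that is missing from its list of assumptions. We state it as four conditions, and show by examples that the theorem is false if any one of them is deleted.
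\end{abstract}

\section{Introduction}
In many longitudinal studies, the response and some of the covariates are recorded at different visits. A cognitive score and a patient's age may be recorded together, for instance, while brain images follow a separate schedule. A regression at time $t$ must then match each response with covariate values from nearby times. This creates a mismatch error, and the matched records of one subject are dependent.

\citet{cao2015} developed kernel-weighted estimating equations for sparse asynchronous data. \citet{liu2023} treated varying-coefficient models with both synchronous and asynchronous covariates. Their Theorem 1 gives the joint normal limit of the one-step estimator and is the pattern for their other theorems. Its proof, which we cite in the arXiv version, obtains consistency from a convexity lemma, linearizes the estimating equation over a Donsker class, evaluates a conditional variance decomposition by fourfold integrals, and checks Lyapunov's condition. We know of no other proof. For synchronous data it is customary to work with the normal equations instead \citep{fan1996,wu1998}. The closest arguments of that kind are those of \citet{wang2021}, for a bivariate local constant estimator, and \citet{shimizu2024}, for a local linear estimator with clustered data. Both results assume a kernel with bounded support and fourth moments of the error, and neither concerns mismatched covariates.

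In this paper, we prove Theorem 1 of \citet{liu2023} from the normal equations. Let $m$ be the effective sample size. The fitted slopes affect the estimator only through products of two kernel averages, and the assumptions on the kernel and bandwidths make each factor $o_p(m^{-1/4})$. We can therefore center the slopes at zero and never study their distribution. The leading term is handled by a characteristic function, which yields normality and the variance in one calculation. Dependence within a subject enters through a single number that tends to zero.

The individual devices are classical. The elimination of slopes is that of \citet{frisch1933}. Products of two fourth-root rates are familiar in semiparametric estimation; see \citet{cherno2018}. The truncation is the usual one from weak laws of large numbers. The characteristic function step adapts the idea behind Poisson limits for superpositions of sparse point processes \citep{grig1963}.

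Section 2 gives the estimator, the conditions and the theorem. Section 3 shows why the conditions left unstated by \citet{liu2023} cannot be omitted, and Section 4 concludes. Appendix A contains the whole proof. Appendix B verifies the examples and is not used in the proof.

\section{Estimation and inference}
There are $n$ independent and identically distributed subjects; we drop the subject index when possible. Each has jointly measurable processes $Y(s)\in\mathbb R$, $X(s)\in\mathbb R^p$ and $Z(s)\in\mathbb R^q$, $s\in[0,1]$, with
\begin{equation}\label{model}
Y(s)=X(s)^T\beta_0(s)+Z(s)^T\gamma_0(s)+\epsilon(s),\qquad E\{\epsilon(s)\mid X(s),Z(s)\}=0.
\end{equation}
The conditional variance of $\epsilon(s)$ is $\sigma\{s,X(s),Z(s)\}^2$. We observe $(Y,X)$ at times $T_1,\dots,T_L$ and $Z$ at times $S_1,\dots,S_M$, where $L$ and $M$ are almost surely finite.

The $LM$ pairs $x=(t_1,t_2)=(T_j,S_k)$ form a point process $N^*$ on $[0,1]^2$. We write $\sum_x$ for a sum over the pairs of one subject, and $\sum_{x\ne y}$ for the double sum over pairs with different indices $(j,k)$. Two pairs are \emph{tied} if they agree in one of the coordinates. Put $C(x)=\{X(t_1)^T,Z(t_2)^T\}^T$ and $\theta_0=(\beta_0^T,\gamma_0^T)^T$.

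\subsection{The one-step approach}
Fix $t\in(0,1)$, a bivariate kernel $K$ and bandwidths $h_1,h_2$. Let
\[
x_0=(t,t),\quad z=\Big(\frac{t_1-t}{h_1},\frac{t_2-t}{h_2}\Big),\quad K_x=K(z),\quad m=nh_1h_2,\quad h=\max(h_1,h_2).
\]
The estimator $\hat\theta(t)=\{\hat\beta_w(t)^T,\hat\gamma_w(t)^T\}^T$ is the $\theta$ component of a minimizer over $(\theta,\beta_1,\gamma_1)$ of
\begin{equation}\label{crit}
\sum_{i=1}^n\sum_x K_x\big\{Y_i(t_1)-C_i(x)^T\theta-(t_1-t)X_i(t_1)^T\beta_1-(t_2-t)Z_i(t_2)^T\gamma_1\big\}^2 .
\end{equation}
Its limit involves the matrices
\begin{align*}
A^*&=E\{C(x_0)C(x_0)^T\}\,\eta(x_0),\\
\Sigma^*&=\Big\{\int K(z)^2dz\Big\}E\big[C(x_0)C(x_0)^T\sigma\{t,X(t),Z(t)\}^2\big]\,\eta(x_0),
\end{align*}
where $\eta$ is the intensity of $N^*$. From the conditions of \citet{liu2023} we use the following.
\begin{enumerate}
\item[(A1)] $N^*$ is independent of $(X,Z,Y)$, and $\eta$ is twice continuously differentiable on $[0,1]^2$. Given a pair at $y$, the pairs $x$ not tied to $y$ have intensity $f(x,y)$. The function $f$ is continuous off the set of ties and has finite one-sided limits everywhere.
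\item[(A2)] $\theta_0(s)$ and $E\{C(x)C(y)^T\}$ are twice continuously differentiable on $[0,1]$ and $[0,1]^4$, respectively. The matrix $A^*$ is positive definite and $\Sigma^*$ is finite.
\item[(A3)] $K$ is a probability density with mean zero, $\int K(z)^2dz<\infty$ and $\int|z|^2K(z)dz<\infty$.
\item[(A4)] $m\to\infty$ and $m^{1/2}h^2\to0$.
\end{enumerate}
They also assume three derivatives of $\theta_0$, smoothness of $E\{C(x)\}$ and $\int z_1^2z_2^2K(z)dz<\infty$. We need none of these. On the other hand, their proof relies on further regularity, which we make explicit.
\begin{enumerate}
\item[(B1)] $E\{Z(t_2)\epsilon(t_1)\}=0$ for all $t_1,t_2$.
\item[(B2)] $E\sum_{x\ne y,\ \mathrm{tied}}K_xK_y=o(h_1h_2)$.
\item[(B3)] $E\{C(x)C(x)^T\epsilon(t_1)^2\}$ is continuous at $x_0$, and the variables $|C(x)\epsilon(t_1)|^2$, $x\in[0,1]^2$, are uniformly integrable.
\item[(B4)] $\sup_xE|C(x)|^4<\infty$.
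\end{enumerate}

Each of these corresponds to a step of the original proof. That proof applies (\ref{model}) conditionally on the entire covariate paths, which is stronger than (B1); see \citet{pepe1994} for this distinction. Its variance calculation discards the tied terms, about which (A1) says nothing, and this is the role of (B2). It passes to the limit in the remaining term and then uses third moments, which we weaken to (B3). Its Donsker step needs a square-integrable Lipschitz constant that is quadratic in the covariates, which accounts for (B4).

Condition (B2) holds for every kernel in (A3) if $E\{LM(L+M)\}<\infty$ and, given $(L,M)$, the visit times are independent with uniformly bounded densities (Appendix B). This includes the visit process simulated by \citet{liu2023}.

\begin{theorem}\label{thm}
Under (A1)--(A4) and (B1)--(B4), as $n\to\infty$, the minimizer of (\ref{crit}) is unique with probability tending to one, and
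\[
\sqrt{nh_1h_2}\begin{pmatrix}\hat\beta_w(t)-\beta_0(t)\\ \hat\gamma_w(t)-\gamma_0(t)\end{pmatrix}
\stackrel{d}{\to}N\big\{0,(A^*)^{-1}\Sigma^*(A^*)^{-1}\big\}.
\]
\end{theorem}
The estimator, the rate and the covariance matrix are those of Theorem 1 of \citet{liu2023}. The kernel may be unbounded, asymmetric and of unbounded support. The ratio $h_1/h_2$ is unrestricted, $X$ and $Z$ may be dependent, and $\Sigma^*$ may be singular.

\section{Examples}
We start from a reference design with $p=q=1$, $t=1/2$, $h_1=h_2=n^{-1/5}$ and $K$ uniform on $[-1,1]^2$. Each subject has one pair $(T_1,S_1)$, uniform on the unit square. Let $X\equiv1$, $Z\equiv\zeta$ and $Y\equiv\xi$, where $\zeta$ and $\xi$ are independent standard normal variables, independent of the visit times. Then $\theta_0=0$ and Theorem \ref{thm} gives the limit $N(0,I/4)$.

Example $k$ changes this design so that (A1)--(A4), in their original form, and all of (B1)--(B4) except (B$k$) still hold. In each case the conclusion fails.

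\begin{example}
Let $Z(s)=\zeta\cos s+\xi\sin s$ and $Y(s)=\pm(\xi\cos s-\zeta\sin s)$, with the plus sign exactly when $s\ge t$. Then $\theta_0=0$, but $m^{1/2}\hat\gamma_w(t)\to-\infty$ in probability.
\end{example}
\begin{example}
Add a second covariate visit $S_2=1-S_1$. The covariance formula gives $I/8$, but the limit is $N(0,I/4)$.
\end{example}
\begin{example}
Set $Y(t)=2\xi$ at the single time $t$. The covariance formula gives $I$, but the data are almost surely unchanged.
\end{example}
\begin{example}
Let $\zeta$ be symmetric with $P(\zeta^2>v)=v^{-8/7}$ for $v\ge1$, and let $Y(s)=(s-t)\zeta+\xi$. Then $\gamma_0(t)=0$, but $m^{1/2}\hat\gamma_w(t)$ is not bounded in probability.
\end{example}
The usual restriction to interior points is also needed. At $t=0$ the reference design has limit $N(0,4I)$.

\section{Concluding remarks}
We have derived the limit of the one-step estimator using only the first two moment measures of the observation process. The order $m^{-1/4}$ matches the assumptions closely. Condition (A4) says that $h=o(m^{-1/4})$, which controls the means of the two factors in the slope correction. Condition (A3) gives the same order for their fluctuations. For a kernel with bounded support, the truncation in Step 2 of the proof is unnecessary.

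Removing the slopes also avoids a difficulty in the original argument. Its expansion is derived for parameters within $O(m^{-1/2})$ of the truth, slopes included. Already in the reference design, the fitted slopes fluctuate on the larger scale $m^{-1/2}/h$. We have not treated the two-step estimators or the simultaneous confidence bands of \citet{liu2023}.

\appendix
\section{Proof of Theorem 1}
Below, $c$ denotes constants that do not depend on $n$, $z$ or a truncation level. In integrals over $z\in\mathbb R^2$ we take $x=x_0+(h_1z_1,h_2z_2)$, and functions of $x$ are zero outside $[0,1]^2$. By (A4), $h=o(m^{-1/4})$.

\medskip\noindent{\it Step 1. Kernel averages.}
For a real function $F(x)$ of $x$ and of one subject's processes $(X,Z,Y)$, possibly depending on $n$, define
\[
\av{F}=\frac1m\sum_{i=1}^n\sum_xK_xF_i(x).
\]
Vectors and matrices are averaged entrywise. By (A1) and compactness, $\eta$ and $f$ are bounded. The untied terms of $E\sum_{x\ne y}K_xK_y$ therefore total $\iint K_xK_yf(x,y)\eta(y)\,dx\,dy\le c(h_1h_2)^2$. With (B2), this gives
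\[
\kappa_n:=(h_1h_2)^{-1}E\sum_{x\ne y}K_xK_y\to0 .
\]
Conditioning on $N^*$, and using $n\,dx=m\,dz$ and the Cauchy--Schwarz inequality, we obtain
\begin{align}
E\av F&=\int K(z)E\{F(x)\}\eta(x)\,dz,\label{mean}\\
m\var\av F&\le\frac{1}{h_1h_2}E\Big\{\sum_xK_xF(x)\Big\}^2
\le c\int K(z)^2E\{F(x)^2\}dz+\kappa_n\sup_xE\{F(x)^2\}.\label{var}
\end{align}
For any splitting $F=F'+F''$, applying (\ref{mean}) to $|F''|$ gives
\begin{equation}\label{split}
E\big|\av F-E\av F\big|\le(\var\av{F'})^{1/2}+c\int K(z)E|F''(x)|\,dz .
\end{equation}

\medskip\noindent{\it Step 2. Entries of the normal equations.}
Write
\[
u(x)=Y(t_1)-C(x)^T\theta_0(t)=\epsilon(t_1)+\Delta(x),\qquad
\Delta(x)=C(t_1,t_1)^T\theta_0(t_1)-C(x)^T\theta_0(t).
\]
We have $\Delta(x_0)=0$, and $E\{C(x)\epsilon(t_1)\}=0$ by (\ref{model}) and (B1). Let $F$ be an entry of $CC^T$, $Cu$ or $C\Delta$, and put $\mu=\eta\,EF$. By (B3) and (B4), $EF^2$ is bounded. By (A1) and (A2), $\mu$ is twice continuously differentiable on the square. For entries of $Cu$ and $C\Delta$, $\mu(x_0)=0$.

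For all $z\in\mathbb R^2$,
\[
|\mu(x)-\mu(x_0)|\le c\min(1,h|z|),\qquad
|\mu(x)-\mu(x_0)-\nabla\mu(x_0)^T(x-x_0)|\le ch^2|z|^2 .
\]
Inside the square this is Taylor's theorem. Outside, it holds because $|x-x_0|$ is bounded away from zero. Since $K$ has mean zero and finite second moments, (\ref{mean}) and dominated convergence give, for $j,k\in\{1,2\}$,
\begin{equation}\label{bias}
E\av F=\mu(x_0)+O(h^2),\quad E\av{z_jF}=O(h),\quad E\av{z_jz_kF}\to\mu(x_0)\int z_jz_kK(z)dz.
\end{equation}

By (\ref{var}), $\var\av F=O(1/m)$. Now let $w$ be a monomial in $z$ of degree $l\in\{1,2\}$, and fix $\delta>0$. Split $wF$ into its parts on $|z|\le r$ and $|z|>r$, where $r=\delta m^{1/4}$. By (\ref{var}) and (\ref{split}),
\[
E\big|\av{wF}-E\av{wF}\big|\le c\,r^lm^{-1/2}+c\,r^{l-2}\int_{|z|>r}|z|^2K(z)dz
=c\,m^{(l-2)/4}\{\delta^l+o(1)\}.
\]
As $\delta$ is arbitrary, the left side is $o(m^{(l-2)/4})$. Together with (\ref{bias}), this proves
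\begin{equation}\label{orders}
\av F\stackrel p\to\mu(x_0),\quad \av{z_jF}=o_p(m^{-1/4}),\quad \av{z_jz_kF}\stackrel p\to\mu(x_0)\int z_jz_kK(z)dz.
\end{equation}

\medskip\noindent{\it Step 3. Removing the slopes.}
Let $D=\operatorname{diag}(z_1I_p,z_2I_q)$ and $b=(h_1\beta_1^T,h_2\gamma_1^T)^T$. The residual in (\ref{crit}) is $u-C^T\{\theta-\theta_0(t)\}-C^TDb$. The normal equations are thus
\[
\begin{pmatrix}G_0&G_1\\G_1^T&G_2\end{pmatrix}
\begin{pmatrix}\hat\theta(t)-\theta_0(t)\\ \hat b\end{pmatrix}
=\begin{pmatrix}\av{Cu}\\ \av{DCu}\end{pmatrix},
\]
where $G_0=\av{CC^T}$, $G_1=\av{CC^TD}$ and $G_2=\av{DCC^TD}$. By (\ref{orders}), both $G_1$ and $\av{DCu}$ are $o_p(m^{-1/4})$, while $G_0\to A^*$ and $G_2\to\int K(z)DA^*D\,dz$ in probability. The last matrix is positive definite because $D$ is invertible for almost every $z$. With probability tending to one, the solution is therefore unique and satisfies
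\begin{equation}\label{fw}
(G_0-G_1G_2^{-1}G_1^T)\{\hat\theta(t)-\theta_0(t)\}=\av{Cu}-G_1G_2^{-1}\av{DCu}.
\end{equation}
Hence
\begin{equation}\label{lin}
\{A^*+o_p(1)\}\{\hat\theta(t)-\theta_0(t)\}=\av{C\epsilon}+\av{C\Delta}+o_p(m^{-1/2}).
\end{equation}

\medskip\noindent{\it Step 4. The mismatch error.}
By (A2), $E\{\Delta(x)^2\}$ is twice continuously differentiable. It attains its minimum, zero, at the interior point $x_0$, so it is at most $ch^2|z|^2$. Split an entry $F$ of $C\Delta$ into its parts $F'$ on $|C|\le r$ and $F''$ on $|C|>r$, where now $r=m^{1/4}$. By (B4) and the Cauchy--Schwarz inequality,
\[
E(F'^2)\le c\min(1,r^2h^2|z|^2),\qquad E|F''|\le r^{-1}E(|C|^2|\Delta|)\le c\,(rh)\,m^{-1/2}|z| .
\]
Since $rh\to0$, (\ref{var}) and dominated convergence give $m\var\av{F'}\to0$. Both terms on the right of (\ref{split}) are then $o(m^{-1/2})$. So is $E\av F=O(h^2)$, by (\ref{bias}). Thus $\av{C\Delta}=o_p(m^{-1/2})$.

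\medskip\noindent{\it Step 5. The normal limit.}
Fix $a\in\mathbb R^{p+q}$. Put $F(x)=a^TC(x)\epsilon(t_1)$ and $v_x=m^{-1/2}K_xF(x)$. Then
\[
E\exp(\ii\,m^{1/2}a^T\av{C\epsilon})=\phi_n^n,\qquad\text{where }\phi_n=E\exp\Big(\ii\sum_xv_x\Big).
\]
The function $g(v)=e^{\ii v}-1$ satisfies $|g(v+v')-g(v)-g(v')|=|g(v)g(v')|\le|vv'|$. By induction on the number of terms,
\[
\Big|g\Big(\sum_xv_x\Big)-\sum_xg(v_x)\Big|\le\sum_{x\ne y}|v_xv_y| .
\]
The right side has mean at most $n^{-1}\kappa_n\sup_xE\{F(x)^2\}=o(1/n)$. Consequently
\[
n(\phi_n-1)=\int mE\{g(v_x)\}\eta(x)\,dz+o(1).
\]
Because $EF=0$ and $|g(v)-\ii v+v^2/2|\le v^2\min(1,|v|)$,
\[
\big|mE\{g(v_x)\}+\tfrac12K(z)^2E\{F(x)^2\}\big|\le K(z)^2E\big[F(x)^2\min\{1,m^{-1/2}K(z)|F(x)|\}\big].
\]
For fixed $z$, (B3) shows that the right side tends to zero and that $E\{F(x)^2\}\to E\{F(x_0)^2\}$. The same inequality bounds the integrand by $cK(z)^2$. By dominated convergence,
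\[
n(\phi_n-1)\to-\tfrac12\Big\{\int K(z)^2dz\Big\}E\{F(x_0)^2\}\eta(x_0)=-\tfrac12a^T\Sigma^*a .
\]
Thus $\phi_n^n\to\exp(-a^T\Sigma^*a/2)$, and $m^{1/2}\av{C\epsilon}\stackrel d\to N(0,\Sigma^*)$ by L\'evy's continuity theorem. The theorem follows from (\ref{lin}), Step 4 and Slutsky's lemma. \qed

\section{Additional calculations}
{\it Condition (B2) for independent visits.}
Let $J=[-t/h_2,(1-t)/h_2]$ and $\|k\|_n^2=h_2\int\{\int_J|k(z)|dz_2\}^2dz_1$. Under the visit scheme described in Section 2, ties in the first coordinate contribute at most $cE(LM^2)h_1h_2\|K\|_n^2$. By the Cauchy--Schwarz inequality, the seminorm $\|\cdot\|_n$ is at most the $L^2$ norm. It tends to zero on bounded functions with bounded support, and hence, by density, on all of $L^2$. Ties in the second coordinate are treated in the same way.

\medskip\noindent
In the examples, $h=m^{-1/3}$. Example 3 needs no calculation.

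\medskip\noindent{\it Example 1.}
For each $s$, $Y(s)$ and $Z(s)$ are independent standard normal variables, so (\ref{model}) holds with $\theta_0=0$. Also $E\{Z(s)Z(s')\}=\cos(s-s')$, and the sign does not affect (B3). However, $E\{Z(t_2)Y(t_1)\}=\pm\sin(t_2-t_1)$. By (\ref{mean}), $E\av{Cu}=(0,-h/2)^T+O(h^3)$ and $E\av{DCu}=O(h)$. By (\ref{var}), the variances are $O(1/m)=o(h^2)$. The limits of $G_0,G_1,G_2$ in Step 3 do not use (B1). Hence (\ref{fw}) gives $\hat\gamma_w(t)/h\to-1/2$ in probability, while $m^{1/2}h\to\infty$.

\medskip\noindent{\it Example 2.}
Here $\eta=2$ and $f=0$, so $A^*=2I$ and $\Sigma^*=I/2$. Every kernel average is the sum of two averages from the reference design, one using $S_1$ and one using $1-S_1$. The corrections in (\ref{fw}) therefore remain $o_p(m^{-1/2})$. Both $G_0$ and $\av{Cu}$ are exactly doubled, so the limit is unchanged.

\medskip\noindent{\it Example 4.}
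Here $u=hz_1\zeta+\xi$. The number of subjects with $K_x>0$ is $4m\{1+o_p(1)\}$. Given this number, their values of $(z,\zeta,\xi)$ are independent with a common law that is free of $n$. Since $E\zeta^2=8$, the law of large numbers gives $G_0\to\operatorname{diag}(1,8)$, $G_1\to0$ and $G_2\to\operatorname{diag}(1,8)/3$ in probability. Up to terms that are $O_p(m^{-1/2})$,
\[
\av{Cu}=(0,h\av{z_1\zeta^2})^T,\qquad \av{DCu}=(0,h\av{z_1z_2\zeta^2})^T .
\]
If $V$ is symmetric and $v^\alpha P(|V|>v)$ has a finite positive limit, with $0<\alpha<2$, then the sum of $k$ independent copies divided by $k^{1/\alpha}$ has a nondegenerate stable limit \citep[Section XVII.5]{feller1971}. This applies to $z_1\zeta^2$ and $z_1z_2\zeta^2$ with $\alpha=8/7$. By (\ref{fw}), $m^{1/8}h^{-1}\hat\gamma_w(t)=m^{11/24}\hat\gamma_w(t)$ has a nondegenerate stable limit, and $11/24<1/2$.

\medskip\noindent{\it The boundary.}
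At $t=0$, the reference design gives ordinary least squares of $\xi$ on $(1,z_1,\zeta,z_2\zeta)$, with $m\{1+o_p(1)\}$ observations and $z$ uniform on $[0,1]^2$. The second moment matrix is block diagonal with two blocks $\left(\begin{smallmatrix}1&1/2\\1/2&1/3\end{smallmatrix}\right)$. The inverse of each block has leading entry $4$.

\end{document}
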